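# Homogeneous inequalities versus cut-and-branch on random instances of the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Simple Plant Location Problem with $n$ facilities, $n$ clients, independent uniform assignment costs, and opening costs scaled so that about $k=n^{\nu}$ facilities are opened, where $0<\nu<1$. We show that, with high probability, a constant number of homogeneous inequalities close any fixed fraction, below one, of the integrality gap. They can be found and verified in time $\binom nk^{o(1)}$, and in polynomial time if $\nu$ is small enough for the chosen fraction. In contrast, branching on arbitrary convex disjunctions of the opening variables needs $\binom nk^{\Omega(1)}$ leaves to close any fixed positive fraction, and $\binom nk^{1-o(1)}$ leaves to prove optimality. We determine the exact asymptotic trade-off between tree size and bound. It is unchanged by several large families of cuts added at the root, including $n^{o(1)}$ rounds of all split cuts on the opening variables.

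## 1. Introduction

In the *Simple Plant Location Problem* (SPLP), one opens some facilities from a set $I$ and serves each client in a set $J$ from an open facility. Opening $i$ costs $f_i$, and serving $j$ from $i$ costs $c_{ij}$. The standard formulation (Balinski, 1965) minimises $\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}$ subject to

$$\sum_{i\in I}x_{ij}=1\quad(j\in J),\qquad 0\le x_{ij}\le y_i\le 1\quad(i\in I,\ j\in J),\tag{1}$$

with $y$ binary. There is no need to require $x$ to be integral. We call any solution of (1) an *LP point*.

Instances with independent random costs, such as those of Ghosh (2003), are notoriously difficult. Galli, Letchford and Miller (2018) introduced the *homogeneous inequalities* (HIs), and suggested that such instances will not be solved without good cutting planes. This raises two questions. Which inequalities help on these instances? And could sufficiently clever branching replace them?

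We answer both in the following model. Fix $\nu\in(0,1)$, let $k=n^{\nu+o(1)}$ be an integer, and put $f=n/k^2$. Let $|I|=|J|=n$. The $c_{ij}$ are independent and uniform on $[0,1]$. The $f_i$ either all equal $f$, or are uniform on $[f,2f]$, independently of each other and of the $c_{ij}$. The second option is a continuous version of Ghosh's asymmetric instances, up to scaling and an additive constant.

In units of $n/k$, the optimum tends to $2$ and the LP bound tends to $\sqrt2$. For fixed $\varepsilon>0$, we prove that the following hold with high probability.

1. A constant number of HIs raise the bound to $2-\varepsilon$. So do polynomially many HIs whose variables have coefficients $O(\ln n)$ (Theorem 1).
2. The HIs in the first collection can be found and verified in time $\binom nk^{o(1)}$. The time is polynomial if $\nu$ is small enough in terms of $\varepsilon$. For every $\nu<1/3$, the bound $1.69$ can be certified in polynomial time (Theorem 2).
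3. With $\binom nk^{\theta}$ leaves, the best bound obtainable by branching on $y$ tends to an explicit value $v(\theta)$, where $v(0)=\sqrt2$ and $v(\theta)<2$ for $\theta<1$. Branching on single variables attains it (Theorem 3).
4. For some $c>0$, the bound in item 3 rises by at most $\varepsilon$ if one first adds a large collection of cuts. It includes all valid inequalities with integral assignment coefficients and opening coefficients at most $c\ln n$, all HIs justified by linear programming and rounding, the augmentations of these, and $n^c$ rounds of disjunctive cuts on $y$ (Theorem 3).

Thus the combinatorial, $(p,q)$ and circulant inequalities are asymptotically useless in this model, whereas general HIs are asymptotically sufficient. The change occurs when the opening coefficients reach order $\ln n$.

Our lower bound does not cover branching on $x$, unlimited rounds of cuts, or cuts derived from the branching constraints. All results are asymptotic, and we make no computational claims.

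Section 2 reviews earlier work, and Section 3 gives the positive results. Section 4 identifies fractional points that the other cuts cannot remove, and Section 5 treats branching. Section 6 concludes. Three proofs are deferred to appendices.

Throughout, "w.h.p." means with probability tending to 1 as $n\to\infty$. We write $x(E)=\sum_{\{i,j\}\in E}x_{ij}$, $y(S)=\sum_{i\in S}y_i$ and $z^+=\max\{z,0\}$. We put

$$d_{ij}=kc_{ij},\qquad d_j(A)=\min_{i\in A}d_{ij},\qquad B_j(u)=\{i:d_{ij}\le u\},$$

with $d_j(\emptyset)=\infty$. Costs are always measured in units of $n/k$, so that

$$\operatorname{cost}(x,y)=\frac1k\sum_i\frac{f_i}{f}\,y_i+\frac1n\sum_{i,j}d_{ij}x_{ij}.$$

Finally, $I_0=\{i:f_i\le(1+1/\ln n)f\}$. W.h.p., $|I_0|\ge n/(2\ln n)$.

## 2. Literature review

### 2.1. Valid inequalities

Given a bipartite graph $G=(I',J',E)$, an HI is a valid inequality

$$\alpha\,x(E)\le\beta\,y(I')+\gamma,$$

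with $\alpha$ and $\beta$ positive integers (Galli et al., 2018). We do not insist that $G$ be connected. Validity depends only on the numbers $\Phi_G(l)$, where $\Phi_G(l)$ is the largest number of clients adjacent to a set of $l$ facilities. The case $\alpha=\beta=1$ gives the *combinatorial* inequalities of Cho, Johnson, Padberg and Rao (1983). These include the odd cycle and circulant inequalities, and the $(p,q)$ inequalities of Aardal (1998).

To avoid computing $\Phi_G$, Galli et al. defined *simple* HIs, which use a rounded LP bound instead. We call an HI *LP-certified* if

$$\alpha\lfloor x(E)\rfloor\le\beta\,y(I')+\gamma$$

at every LP point with $y(I')$ integral. This is the reasoning behind simple HIs. We state it as an explicit condition because rounding a concave function down can destroy concavity.

The same paper introduced *facility augmentation*. Given a valid inequality $\alpha^Tx\le\beta^Ty+\gamma$ with non-negative coefficients and a non-empty set $S$ of facilities, one adds a facility with opening coefficient $\sum_{i\in S}\beta_i$ and assignment coefficients $\max_{i\in S}\alpha_{ij}$. Galli and Letchford (2021) later gave a polynomial-time separation algorithm for an exponentially large family of facets.

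### 2.2. Random instances

The closest earlier work is that of Ahn, Cooper, Cornuéjols and Frieze (1988). For the $k$-median problem with uniform random costs, and a range of values of $k$, they showed that the LP bound is about half the optimum. Our values $\sqrt2$ and $2$ are the counterparts of that result. They also gave super-polynomial lower bounds for ordinary LP-based branch-and-bound in several random models. We know of no such analysis for general disjunctions or for the cuts considered here.

### 2.3. General branching and cutting

Exponential lower bounds for general branch-and-bound trees are known for specially constructed problems (Dadush & Tiwari, 2020; Dey, Dubey & Molinaro, 2023; Dey & Shah, 2022). From this work we take the idea of averaging the integer points that reach one leaf. Gläser and Pfetsch (2024) obtained sub-exponential lower bounds, with branching on all variables, for certain compact integer programs and random formulae.

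Basu, Conforti, Di Summa and Jiang (2023) compare branching with cutting. Bodur, Del Pia, Dey and Molinaro (2017) bound the disjunctive rank of packing problems from below in terms of the integrality gap. Here the gap is constant, yet the rank grows as a power of $n$.

## 3. Homogeneous inequalities on random instances

We construct the HIs in Section 3.1, and show how to verify them in Section 3.2.

### 3.1. Threshold inequalities

**Definition 1.** A *profile* is a convex Lipschitz function $\psi:[0,\infty)\to[0,1]$ that is positive on some bounded interval $[0,z_0)$ and zero afterwards. Put $\lambda_0=(\int_0^\infty\psi)^{1/2}$. For $0<u<z_0/\lambda_0$, let $a_u-b_u\lambda$ be a tangent to the function $\lambda\mapsto\psi(u\lambda)$ at $\lambda_0$.

Given $J'\subseteq J$ and $\zeta>0$, let $G=(I,J',E)$ join $i$ to $j$ whenever $d_{ij}\le u$. The associated *threshold inequality* is

$$x(E)\le\big\lceil b_u|J'|/k\big\rceil\,y(I)+\big\lceil(1-a_u+\zeta)|J'|\big\rceil.\tag{2}$$

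By convexity, (2) is a valid HI provided that

$$\Phi_G(l)\le\big(1-\psi(ul/k)+\zeta\big)|J'|\qquad(0\le l\le z_0k/u).\tag{3}$$

For larger $l$, the inequality in (3) is automatic.

**Lemma 1.** *For every profile and every $\varepsilon>0$, there are a finite set $T$ and a number $\zeta>0$ such that the following holds for large $n$. Partition $J$ into blocks of size at least $k\ln n$. Then any LP point satisfying (2) for all blocks and all $u\in T$ costs at least $2\lambda_0-\varepsilon$.*

**Proof.** Let $T$ consist of the positive multiples of a small number $h$ that lie below $z_0/\lambda_0$. Put $\lambda=y(I)/k$. The opening cost is at least $\lambda$, so we may assume that $\lambda\le2\lambda_0$.

Sum (2) over the blocks. The ceilings contribute $O(n/\ln n)$, so

$$\frac1n\sum_{i,j:\,d_{ij}>u}x_{ij}\ge a_u-b_u\lambda-\zeta-o(1).$$

Since $d_{ij}\ge h\,|\{u\in T:u<d_{ij}\}|$, the cost is at least

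$$\lambda+h\sum_{u\in T}(a_u-b_u\lambda-\zeta)-o(1).$$

We have $a_u=\psi(u\lambda_0)+b_u\lambda_0$, and $b_u=-u\psi'(u\lambda_0)$ almost everywhere. Integration by parts gives $\int b_u\,du=1$, and hence $\int a_u\,du=2\lambda_0$. It remains to take $h$ and $\zeta$ small. $\square$

**Theorem 1.** *In the random model, for every $\varepsilon>0$ there is a constant $C$ such that, w.h.p., each of the following raises the LP bound to at least $2-\varepsilon$:*

1. *a set of at most $C$ HIs;*
2. *a set of at most $n$ HIs, all with $\alpha=1$ and $\beta\le C\ln n$.*

*Moreover, the optimal cost is $2+o(1)$ w.h.p.*

**Proof.** Take $\psi(z)=(e^{-z}-\varepsilon')^+$, with $\varepsilon'$ so small that $2\lambda_0\ge2-\varepsilon/2$. Apply Lemma 1 with $\varepsilon/2$.

A fixed set of $l=O(k)$ facilities misses $B_j(u)$ with probability

$$(1-u/k)^l=e^{-ul/k}-o(1),$$

independently for each $j$. By Hoeffding's inequality, it covers more clients of a block $J'$ than (3) permits with probability at most $e^{-\zeta^2|J'|}$. There are $n^{O(k)}$ choices of set, block and threshold. So, w.h.p., all the inequalities (2) are valid if every block has at least $C'k\ln n$ clients, for a suitable constant $C'$.

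For item 1, use the single block $J$. For item 2, use blocks of size between $C'k\ln n$ and $2C'k\ln n$.

Finally, a set $A\subseteq I_0$ of size $k$, chosen without looking at the $c_{ij}$, has $\mathbb E\,d_j(A)=k/(k+1)$. It therefore costs $2+o(1)$ w.h.p. $\square$

### 3.2. Verifying the inequalities

Inequalities that are only likely to be valid do not give a rigorous bound, and checking (3) directly means enumerating sets of $\Theta(k)$ facilities. The next proposition holds for every graph, and bounds $\Phi_G(l)$ using much smaller sets. Its formula is a truncation of the estimator of Goodman (1949). Small subsets are used in a similar spirit to certify restricted isometries (Koiran & Zouzias, 2014).

**Proposition 1.** *Let $G=(I,J,E)$, let $p$ be odd, and let $p\le r\le l\le n$. Let $N_q(R)$ be the number of clients with exactly $q$ neighbours in $R\subseteq I$. Then*

$$\Phi_G(l)\le n-\min_{|R|=r}\ \sum_{q=0}^p\binom{r-l}{q}\frac{N_q(R)}{\binom rq}.\tag{4}$$

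**Proof.** Fix a set $S$ of $l$ facilities, put $h=l-r$, and let $R$ be a uniformly random $r$-subset of $S$. A client with $e$ neighbours in $S$ has $q$ neighbours in $R$ with probability $\binom rq\binom h{e-q}/\binom le$. Its expected contribution to the sum in (4) is therefore

$$\binom le^{-1}\sum_{q=0}^p\binom{-h}q\binom h{e-q}.$$

This equals 1 when $e=0$. For $e\ge1$, induction over all integers $p\ge0$ gives

$$\sum_{q=0}^p\binom{-h}q\binom h{e-q}=\frac{e-p}{e}\binom{-h-1}{p}\binom h{e-p},$$

which is non-positive for odd $p$. So the minimum in (4) is at most the number of clients that $S$ leaves uncovered. $\square$

**Theorem 2.** *For every $\varepsilon>0$, there are an odd integer $p\ge3$ and a deterministic algorithm with the following properties. It outputs $O(1)$ HIs, which are always valid. In the random model, they raise the LP bound to at least $2-\varepsilon$ w.h.p. The running time is $n^{r+O(1)}$, where*

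$$r=\max\Big\{p,\ \big\lceil(k^p\ln^2n/n)^{1/(p-1)}\big\rceil\Big\}.$$

*This time is $\binom nk^{o(1)}$ for every $\nu$, and is polynomial if $\nu<1/p$. With $p=3$, one obtains the bound $1.69$.*

**Proof.** Let $T_p(z)=\sum_{q\le p}(-z)^q/q!$, so that $T_p(z)\le e^{-z}$ for $z\geq 0$. Take a profile with $\psi\le T_p$ on $[0,z_0]$. The algorithm forms the inequalities of Lemma 1 with the single block $J$. It checks (3) by enumeration for $l<r$, and by (4) for $l\ge r$. It outputs the inequalities that pass. Since $r=o(k)$, the claims about time follow.

The checks for $l<r$ succeed w.h.p., by the proof of Theorem 1. For fixed $R$ and $q\le p$, the variable $N_q(R)$ is binomial, with mean

$$(1-o(1))\,n\binom rq(u/k)^q=\Omega\big(n(r/k)^p\big)=\Omega(r\ln^2n).$$

By Chernoff's bound, w.h.p. all $O(n^r)$ of these variables lie within a factor $1+o(1)$ of their means. The sum in (4) is then $n(T_p(ul/k)+o(1))$, uniformly in $R$ and in $l\le z_0k/u$. So all the checks succeed.

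The profile used in Theorem 1 lies below $T_p$ on $[0,z_0]$ when $p$ is large. This gives the bound $2-\varepsilon$.

For $p=3$, let $\psi$ follow $T_3$ on $[0,2/3]$, and then follow the tangent at $2/3$ until it reaches zero at $z_0=71/45$. The polynomial exceeds this tangent by $(z-\frac23)^2(\frac53-z)/6$, which is non-negative up to $z_0$. We have $\int\psi=5221/7290$, and so $2\lambda_0>1.69$. $\square$

## 4. Points that other cuts cannot remove

This section is deterministic. We define a strong relaxation, and show that it contains every point in which no two clients share much fractional service.

### 4.1. The relaxation

A *disjunction* is a finite family of convex subsets of $\mathbb R^I$, called *terms*, that together cover $\{0,1\}^I$. A split $\pi^Ty\le\pi_0$ or $\pi^Ty\ge\pi_0+1$, with integral data of any size, is a disjunction with two terms. Following Balas (1979), a *disjunctive cut* for a convex set $K$ is a linear inequality that holds on $\{(x,y)\in K:y\in Q\}$ for every term $Q$.

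**Definition 2.** For $c>0$, the relaxation $R_c$ is built as follows. Add to (1) all inequalities $\alpha^Tx\le\beta^Ty+\gamma$, with $\alpha,\beta\ge0$, of these four kinds:

- **(F1)** valid inequalities with $\alpha$ integral and every $\beta_i\le c\ln n$;
- **(F2)** valid inequalities that involve at most $n^c$ clients;
- **(F3)** LP-certified HIs;
- **(F4)** inequalities obtained by repeated facility augmentation from an inequality of kind (F1)–(F3) on a subset of the facilities.

Then perform $\lfloor n^c\rfloor$ rounds. Each round adds all disjunctive cuts for the current set, from all disjunctions with at most $\exp(n^c)$ terms.

### 4.2. Diffuse points

**Definition 3.** A *piece* $P$ consists of a facility $i_P$, a set $U_P\subseteq J$ and a weight $t_P\ge0$. In a finite list of pieces, the *load* of a client is the total weight of the pieces containing it. The *codegree* of two distinct clients is the total weight of the pieces containing both. The list is a *$\delta$-packing* if all loads are at most 1 and all codegrees are at most $\delta$. A *$\delta$-scheme* is a $\delta$-packing together with a set $A\subseteq I$ and a map $a:J\to A$.

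**Definition 4.** Let $0<s\le1$. Take a $\delta$-scheme whose pieces are $(i,U_i,t_i)$, one for each $i\notin A$. Set $y_i=1$ on $A$, and choose $y_i\in[t_i,1]$ elsewhere. For $i\notin A$, set $x_{ij}=st_i$ if $j\in U_i$, and $x_{ij}=0$ otherwise. Assign the remainder of each client $j$ to $a(j)$. The resulting LP point is called *$(s,\delta)$-diffuse*.

We need three facts about packings.

**Lemma 2.** *Let a $\delta$-packing have total weight $Y$, and let $\xi>0$. If an integer $q$ satisfies $q>2Y/\xi$ and $q\delta\le\xi$, then fewer than $q$ clients have load at least $\xi$.*

**Proof.** The pieces meeting $q$ such clients would weigh at least $q\xi-q^2\delta/2\ge q\xi/2>Y$. $\square$

**Lemma 3.** *Take a $\delta$-packing with non-empty pieces, and a set $H\subseteq J$ with $|H|\delta\le\xi$. Suppose that each client outside $H$ has load at most $\xi$. Then one can randomly choose pieces, and assign each covered client to a chosen piece containing it, so that:*

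- *each piece $P$ is chosen with probability $t_P$;*
- *each $j\in U_P$ is assigned to $P$ with probability at least $(1-\xi)t_P$.*

**Proof.** For each $j\in H$, choose at most one of the pieces with $U_P\cap H=\{j\}$, with the required probabilities. Treat these groups, and all other pieces, independently. When assigning clients, give priority to pieces that meet $H$ at least twice.

Condition on $P$ being chosen. Any other piece $P'$ is then chosen with probability at most $t_{P'}$. For $j\notin H$, the pieces competing with $P$ for $j$ weigh at most $\xi$. For $j\in H$, only pieces that meet $H$ at least twice can take $j$ from $P$, and these weigh at most $|H|\delta$. $\square$

The third fact is a weighted form of the "nibble" of Rödl (1985). See Kahn (1996) for fractional versions, and Alon, Bollobás, Kim and Vu (2003) for sets of growing size. We include a proof because we need explicit parameters.

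**Lemma 4.** *There is an absolute constant $C$ such that the following holds for $0<\zeta\le1/4$. Take a $\delta$-packing with $1\le|U_P|\le\Delta$ for all $P$, where $\delta\le\zeta^{\Delta+6}/(C\Delta^5)$. For any profits $\pi_P\ge0$, some family of pairwise disjoint pieces has total profit at least $(1-4\zeta)\sum_Pt_P\pi_P$.*

**Proof.** See Appendix A. $\square$

**Proposition 2.** *Fix $\eta\in(0,1)$ and $b>0$, and put $\delta=n^{-b/2}$. If $c>0$ is small enough and $n$ is large, every $(s,\delta)$-diffuse point with $s\le1-\eta$ satisfies (F1)–(F4).*

**Proof.** Given an inequality and any $\delta$-scheme, define

$$\alpha_0=\sum_j\alpha_{a(j)j},\qquad w_{ij}=(\alpha_{ij}-\alpha_{a(j)j})^+,\qquad W=\sum_Pt_P\sum_{j\in U_P}w_{i_Pj}.\tag{5}$$

We call $w_{ij}$ a *gain*. We show that every $\delta$-scheme satisfies

$$\alpha_0+(1-\eta)W-\beta(A)-\sum_Pt_P\beta_{i_P}\le\gamma.\tag{6}$$

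This suffices, since the left-hand side bounds $\alpha^Tx-\beta^Ty$ from above at a diffuse point. We may delete from each piece the clients with zero gain, and then discard empty pieces.

*(F1).* Every remaining gain is at least 1. Put $B=c\ln n$ and $\Delta=\lceil4B/\eta\rceil$. Cut each piece into parts of size $\Delta$ and at most one smaller part, all with the original facility and weight. Let the profit of a part be its total gain minus the $\beta$ coefficient of its facility. The weighted sum of the profits is at least

$$W-\sum_Pt_P\beta_{i_P}-BW/\Delta,$$

and the weighted sum of the positive profits is at most $W$.

For small $c$, Lemma 4 applies to the profitable parts with $\zeta=\eta/16$. It yields disjoint parts whose profit is at least $(1-\eta/2)W-\sum_Pt_P\beta_{i_P}$. Open $A$ and the facilities of these parts, let each part serve its clients, and assign all other clients by $a$. Validity at this integer solution gives (6).

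*(F2).* All pieces lie within the set $H$ of clients involved. For $c<b/2$, apply Lemma 3 with $\xi=\eta$. Open $A$ and the facilities of the chosen pieces, and assign uncovered clients by $a$. Taking expectations in the valid inequality gives (6).

*(F3).* Write the HI with scalars $\alpha$ and $\beta$. All remaining pieces belong to facilities in $I'$. Put

$$Y=\sum_Pt_P,\qquad X=\sum_Pt_P|U_P|\ge Y,$$

and let $n_0$ count the clients with $\{a(j),j\}\in E$. Then $W=\alpha X$ and $\alpha_0=\alpha n_0$.

If $Y<2/\eta$, Lemma 2 shows that only $O(1)$ clients have load at least $\eta$. Let $H$ consist of these clients, and argue as for (F2).

If $Y\ge2/\eta$, multiply all weights by $\lfloor Y\rfloor/Y$. Let each piece serve its clients to the extent of its new weight, and assign the remainders by $a$. Open $A$ fully, and open every other facility to the extent of its total weight, capped at 1. Finally, raise $y(I')$ to the next integer if it is fractional. This LP point satisfies $y(I')\le|A\cap I'|+Y$ and

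$$\lfloor x(E)\rfloor\ge n_0+X-X/Y-1\ge n_0+(1-\eta)X.$$

Since the HI is LP-certified, (6) follows.

*(F4).* Suppose that (6) holds for all schemes before augmentation with a set $S$, and take a scheme for the augmented inequality. Give each client a facility in $S$ that maximises $\alpha_{ij}$. Split every piece of the new facility accordingly, keeping its weight. If the new facility lies in $A$, replace it by $S$ and redirect $a$ in the same way. The result is a $\delta$-scheme for the original inequality, and the left-hand side of (6) has not decreased. $\square$

### 4.3. Disjunctive cuts

Diffuse points survive a round of disjunctive cuts at the price of a small change in $s$.

**Proposition 3.** *Let $N\ge2$, $s,\xi>0$, $s+10\xi\le1$ and $\delta\le\xi^6/(20\ln N)$. Suppose that a convex set $K$ contains all $(s+10\xi,\delta)$-diffuse points. Then every $(s,\delta)$-diffuse point satisfies all disjunctive cuts for $K$ from disjunctions with at most $N$ terms.*

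**Proof.** See Appendix B. $\square$

**Corollary 1.** *For all $\eta\in(0,1)$ and $b>0$, there is a $c>0$ such that, for large $n$, $R_c$ contains every $(1-\eta,n^{-b/2})$-diffuse point.*

**Proof.** Apply Proposition 2 with $\eta/2$. Then apply Proposition 3 once per round, with $\xi=\eta/(20n^c)$. Its condition on $\delta$ holds for large $n$ if $7c<b/2$. $\square$

## 5. Cut-and-branch

The *bound* of a disjunction over a relaxation $K$ is the infimum of the cost over all $(x,y)\in K$ such that $y$ lies in some term. The leaves of any tree that branches on $y$, pruned leaves included, form a disjunction, and its bound is the one that the tree proves.

For $\sigma,\tau\ge0$ and $0\le\theta\le1$, define

$$g(\sigma,\tau)=\sigma+\tau+\int_0^\infty e^{-\sigma u}(1-\tau u)^+\,du,\qquad v(\theta)=\min_{\tau\ge0}g(\theta,\tau).$$

Informally, $g$ is the cost of opening $\sigma k$ facilities fully and spreading a further mass $\tau k$ thinly.

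The function $v$ is continuous, with $v(0)=\sqrt2$ and $v(1)=2$. For $\theta<1$, we have $v(\theta)\le g(\theta,1-\theta)<2$. For such $\theta$, differentiation in $\tau$ gives

$$v(\theta)=\theta+\int_0^{\rho^*}e^{-\theta u}\,du,\qquad\text{where}\quad\int_0^{\rho^*}ue^{-\theta u}\,du=1.\tag{7}$$

For example, $v(1/2)\approx1.74$.

**Theorem 3.** *Fix $\theta\in[0,1]$ and $\varepsilon>0$. There is a $c>0$ such that, in the random model, the following hold w.h.p.*

1. *Every disjunction with at most $\binom nk^\theta$ terms has bound at most $v(\theta)+\varepsilon$ over $R_c$.*
2. *Some tree that branches on single $y$ variables, and has at most $\binom nk^\theta$ leaves, has bound at least $v(\theta)-\varepsilon$ over the plain relaxation (1).*

The disjunction in item 1 may depend on the instance. The proof uses two more lemmas.

**Lemma 5.** *Consider $e^{o(n)}$ functions $\varphi$ of a cost column $(d_{ij})_{i\in I}$. Suppose that $\mathbb E\,e^{|\varphi|/C}\le2$ for all of them, where $C$ is a constant. W.h.p., the average of $\varphi$ over the clients is $\mathbb E\varphi+o(1)$, uniformly in $\varphi$.*

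**Proof.** The columns are independent. By Bernstein's inequality, any fixed deviation has probability $e^{-\Omega(n)}$. $\square$

**Lemma 6.** *Fix $\sigma,\tau,\varepsilon>0$ and $0<b<\min\{\nu,1-\nu\}/3$. There is an $\eta>0$ such that the following holds w.h.p. Let $A$ be any set of $\lfloor\sigma k\rfloor$ facilities, and let $t\in[0,n^{-b}]^{I\setminus A}$ be any vector whose sum is within 2 of $\tau k$. Then there are $(1-\eta,n^{-b/2})$-diffuse points with set $A$ and weights $t$ whose assignment cost is at most*

$$\int_0^\infty e^{-\sigma u}(1-\tau u)^+\,du+\varepsilon.$$

**Proof.** See Appendix C. $\square$

**Proof of Theorem 3, item 1.** Choose $\sigma>\theta$ and $\tau>0$ with $g(\sigma,\tau)\le v(\theta)+\varepsilon/3$. Choose $b$ as in Lemma 6, and so small that

$$\frac{\theta(1-\nu)}{1-\nu-b}<\sigma.$$

Take $\eta$ from Lemma 6, applied with $\varepsilon/3$, and take $c$ from Corollary 1.

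Put $l=\lfloor(\sigma+\tau)k\rfloor$. Some term $Q$ contains the incidence vectors of a family $\mathcal S$ of at least $\binom{|I_0|}l/\binom nk^\theta$ subsets of $I_0$, each of size $l$. Thus

$$\ln|\mathcal S|\ge l\ln(n/k)-\theta k(1-\nu)\ln n-o(k\ln n).$$

Let $y\in Q$ be the average of these vectors. Let $M$ be the sum of the coordinates of $y$ that exceed $n^{-b}$.

Subadditivity of entropy gives $\ln|\mathcal S|\le\sum_iy_i\ln(e/y_i)$. A coordinate above $n^{-b}$ contributes at most $y_i(1+b\ln n)$. By concavity, any coordinate contributes at most $y_i\ln(n/k)+k/n$. Hence

$$\ln|\mathcal S|\le l\ln(n/k)-M(1-\nu-b)\ln n+o(k\ln n).$$

Comparing the two estimates shows that $M<\lfloor\sigma k\rfloor$ for large $n$.

Sort the facilities by decreasing $y_i$. Let $I_1$ be the shortest initial segment with $y(I_1)\ge\lfloor\sigma k\rfloor$, and let $I_2$ be the rest. Then $y_i\le n^{-b}$ on $I_2$, and $y(I_2)$ is within 2 of $\tau k$.

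The restriction of $y$ to $I_1$ dominates a convex combination of incidence vectors of sets $A\subseteq I_1$ of size $\lfloor\sigma k\rfloor$. For each such $A$, apply Lemma 6 with $t_i=y_i$ on $I_2$ and $t_i=0$ on $I_1\setminus A$. Keep the opening variables equal to $y_i$ on $I_2$. Definition 4 lets us raise those on $I_1\setminus A$ freely, so we can make the same convex combination of these diffuse points have opening vector exactly $y$.

By Corollary 1, the combination lies in $R_c$. Since $y$ is supported on $I_0$, its opening cost is $\sigma+\tau+o(1)$. Its total cost is therefore at most $g(\sigma,\tau)+\varepsilon/3+o(1)\le v(\theta)+\varepsilon$. $\square$

**Proof of Theorem 3, item 2.** Branch on $y_1,y_2,\ldots$ in turn, stopping when $\lfloor\theta k\rfloor$ facilities are open or all variables are fixed. For $\theta=0$ there is one leaf, and otherwise there are at most $\binom nk^{\theta+o(1)}$. By continuity of $v$, we may decrease a positive $\theta$ slightly. So it suffices to prove the bound for this tree when $\theta<1$.

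A leaf with all variables fixed has bound at least $2-o(1)$, by Theorem 1. Consider any other leaf, with open set $A$. Fix $\rho$ slightly below the number $\rho^*$ in (7), and put $z_j=\min\{\rho,d_j(A)\}$. By Lemma 5, uniformly in $A$,

$$\frac1n\sum_j\frac{z_j^2}2=\int_0^\rho ue^{-\theta u}\,du+o(1),$$

and the integral is less than 1.

Call $i\notin A$ *exceptional* if $\sum_j(z_j-d_{ij})^+>n/k$. Given the costs of the facilities in $A$, these sums are independent, with mean $\sum_jz_j^2/(2k)$. When the last display holds, each facility is therefore exceptional with probability $e^{-\Omega(n/k)}$. By a union bound, the probability that some $A$ has at least $k/\ln n$ exceptional facilities is at most

$$n^{O(k)}e^{-\Omega(n/\ln n)}+o(1)=o(1).$$

Let $A'$ consist of $A$ and its exceptional facilities, and put $z'_j=\min\{\rho,d_j(A')\}$. Every LP point satisfies

$$\sum_id_{ij}x_{ij}\ge z'_j-\sum_i(z'_j-d_{ij})^+y_i.$$

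After summing over $j$, the multiple of $y_i$ subtracted is zero for $i\in A'$, and at most $n/k$ for $i\notin A'$. In the latter case it is offset by the opening cost of $i$. So the bound at the leaf is at least $|A|/k+\frac1n\sum_jz'_j$. Since $|A'|=(\theta+o(1))k$, Lemma 5 shows that this is

$$\theta+\int_0^\rho e^{-\theta u}\,du+o(1).$$

The result follows from (7). $\square$

Letting $\theta$ approach 0 or 1 gives the following.

**Corollary 2.** *In the random model, consider trees that branch on $y$ and use the relaxation $R_c$, where $c=c(n)\to0$. W.h.p., closing any fixed positive fraction of the integrality gap takes $\binom nk^{\Omega(1)}$ leaves, and proving optimality takes at least $\binom nk^{1-o(1)}$ leaves.*

The case $\theta=0$ also shows that, for small $\varepsilon$, the order $\ln n$ in Theorem 1 cannot be reduced. It further shows that some of those HIs need $n^{\Omega(1)}$ rounds of split cuts on $y$ to derive.

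## 6. Conclusion

On random instances, branching on the opening variables is asymptotically no better than enumeration, even with arbitrary disjunctions and all the cuts in Definition 2. General homogeneous inequalities escape this limit. To do so, they need opening coefficients of order at least $\ln n$, and a validity argument that goes beyond linear programming and rounding. Proposition 1 supplies such an argument.

Two questions remain open. Does an exponential lower bound hold when one may also branch on general disjunctions involving $x$? And can any fixed fraction of the gap be closed in polynomial time when $\nu\ge1/3$?

## Appendix A. Proof of Lemma 4

Put $h=\zeta/\Delta$ and $\xi=h\zeta$. We describe one round, applied to a $\delta'$-packing with $\delta'\le\xi^3/(C\Delta^2)=\zeta^6/(C\Delta^5)$.

Add singleton pieces of zero profit until every load is 1. Select each piece $P$ a Poisson number of times, with mean $ht_P$, independently. *Keep* $P$ if it is selected once and no other selected piece meets it. This has probability at least $ht_Pe^{-\zeta}$. Say that $P$ *survives* if no selected piece meets it. This has probability at least $e^{-h|U_P|}$. Define

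$$L_j=\sum_{P'\text{ survives},\ j\in U_{P'}}t_{P'}\,e^{h(|U_{P'}|-1)}.$$

Fix $P$ and $j\in U_P$, and condition on the survival of $P$. A piece $P'$ containing $j$ now survives with probability at least $e^{-h(|U_{P'}|-1)}$. Hence $\mathbb EL_j\ge1$.

For the second moment, consider ordered pairs $P',P''$ of pieces containing $j$. Suppose first that $U_P$, $U_{P'}$ and $U_{P''}$ meet pairwise only in $j$. The pieces that meet $U_{P'}\cup U_{P''}$ but miss $U_P$ then weigh at least

$$|U_{P'}|+|U_{P''}|-2-4\Delta^2\delta'.$$

So such pairs contribute at most $e^{4h\Delta^2\delta'}$ in total. For the other pairs, the products $t_{P'}t_{P''}$ sum to at most $3\Delta\delta'$, and the exponential factors are at most $e^{2\zeta}$. It follows that $\mathbb EL_j^2\le1+O(\Delta\delta')$, and so $\mathbb E(L_j-1)^2=O(\Delta\delta')$. The conditional probability that some $j\in U_P$ has $L_j>1+\xi$ is thus $O(\Delta^2\delta'/\xi^2)$. This is at most $\xi$ when $C$ is large.

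Pass to the next round the surviving pieces that contain no such client, with new weights $t_Pe^{h(|U_P|-1)}/(1+\xi)$. They miss all kept pieces, and they form a $\delta'e^{\zeta}$-packing. Counting discarded pieces as having weight zero, the expected new weight of $P$ is at least

$$e^{-h}(1-\xi)^2t_P\ge(1-h-2\xi)t_P.$$

Perform $r=\lceil h^{-1}\ln(1/\zeta)\rceil$ rounds. At the start of each, the codegrees are at most $\delta e^{\zeta(r-1)}\le\delta\zeta^{-\Delta}$, as required. The kept pieces are pairwise disjoint, and $P$ is among them with probability at least

$$t_P\,he^{-\zeta}\sum_{q=0}^{r-1}(1-h-2\xi)^q\ge t_P\,\frac{e^{-\zeta}(1-\zeta)}{1+2\zeta}\ge(1-4\zeta)t_P.$$

Taking the expected profit completes the proof. $\square$

## Appendix B. Proof of Proposition 3

Fix an $(s,\delta)$-diffuse point $(x,y)$, a disjunction with at most $N$ terms, and a cut $\alpha^Tx\le\beta^Ty+\gamma$ derived from it. The coefficients may have any signs. Define $\alpha_0$, the gains $w_{ij}$ and $W$ by (5), so that $\alpha^Tx\le\alpha_0+sW$. Delete from each piece the clients with zero gain, and let

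$$W_j=\sum_{i:\,j\in U_i}t_iw_{ij}.$$

Put $s'=s+10\xi$. We construct a random $(s',\delta)$-diffuse point $(x',y')$ and a random variable $\mathcal G$, each taking finitely many values, such that

$$\mathbb Ey'=y,\qquad\mathbb E[y'\mid\mathcal G]\text{ always lies in a term},\qquad\mathbb E\,\alpha^Tx'\ge\alpha_0+sW.\tag{8}$$

The conditional means of $(x',y')$ then lie in $K$ and satisfy the cut. Averaging shows that $(x,y)$ satisfies it too.

The idea is to round the most valuable clients almost without loss, and then to show that the disjunction reveals little about the others. The entropy step resembles one used for extended formulations by Chan, Lee, Raghavendra and Steurer (2016).

Put $q=\lceil17\ln N/\xi^4\rceil$ and $h=\lceil q/\xi\rceil$. The assumption on $\delta$ gives $h\delta\le\xi$ and $q\delta\le\xi^2$. Let $H$ consist of the $h$ clients with the largest $W_j$, or of all clients if $n<h$. Then $W_j\le W/h$ outside $H$.

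*Stage 1.* Among the pieces meeting $H$, every client outside $H$ has load at most $\xi$. Apply Lemma 3 to these pieces, and call a client *taken* if it is assigned to a chosen piece. A client outside $H$ is taken with probability at most $\xi$.

*Stage 2.* Choose each remaining piece independently, with probability $t_i$.

In both stages, let $Z_i$ indicate that the piece of $i$ is chosen. Using fresh randomness for each $i$, define a binary variable $Y_i\ge Z_i$ with mean $y_i$. Put $Y_i=1$ on $A$. Let $\mathcal G$ record the whole outcome of Stage 1, including its $Y_i$, and the first term that contains the vector $Y$.

For a Stage 2 facility, put $p_i=\mathbb E[Z_i\mid\mathcal G]$, and call $i$ *exposed* if $p_i>(1+\xi)t_i$. Given Stage 1, these $Z_i$ are independent, so their mutual informations with the term sum to at most $\ln N$. For exposed $i$, the relative entropy of a Bernoulli variable of mean $p_i$ from one of mean $t_i$ is at least

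$$\frac{(p_i-t_i)^2}{2p_i}\ge\frac{\xi^2p_i}8.$$

So the numbers $\bar t_i=\Pr[i\text{ is exposed and }Z_i=1]$ satisfy

$$\bar t_i\le t_i,\qquad\sum_i\bar t_i\le8\ln N/\xi^2.$$

Call $j$ *hit* if it lies in a chosen piece of an exposed facility, and let $\pi_j$ be the probability of this. It is at most the load of $j$ under $\bar t$. By Lemma 2, fewer than $q$ clients have $\pi_j\ge\xi^2$. Therefore

$$\sum_{j\notin H}W_j\sqrt{\pi_j}\le\xi W+qW/h\le2\xi W.\tag{9}$$

*The new point.* For each unexposed Stage 2 facility, put $y'_i=\mathbb E[Y_i\mid\mathcal G]$. Give its piece the weight $p_i/(1+\xi)$, which is at most both $t_i$ and $y'_i$, and remove from the piece all taken or hit clients. For every other facility, put $y'_i=Y_i$. Those with $Y_i=1$ form the new set $A$, and the rest get weight zero.

Assign each taken client as in Stage 1. Assign any other hit client to the chosen exposed piece containing it that has the largest gain. Leave $a(j)$ unchanged for the remaining clients. This defines an $(s',\delta)$-diffuse point. Since $\mathbb E[y'\mid\mathcal G]=\mathbb E[Y\mid\mathcal G]$ and terms are convex, the first two parts of (8) hold.

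*The expected gain.* Fix $j\notin H$. In the following sums, indices range over the Stage 2 pieces that originally contained $j$, and we write $w_i$ for $w_{ij}$. Put

$$G_j=\sum_{i\text{ exposed}}Z_iw_i+\sum_{i\text{ unexposed}}p_iw_i,\qquad M_j=\sum_{i<i'}Z_iZ_{i'}\sqrt{w_iw_{i'}}.$$

Given any outcome of Stage 1, $G_j$ has mean $\sum_it_iw_i$.

Suppose that $j$ is not taken. If it is not hit, its gain at the new point is $s'G_j/(1+\xi)$. If it is hit, its gain is at least $G_j-2W_j-M_j$. Indeed, the unexposed sum is at most $2W_j$, and the exposed sum exceeds its largest term by at most $M_j$.

By the Cauchy–Schwarz inequality, $(\sum_it_i\sqrt{w_i})^2\le W_j$. Expanding $M_j^2$ according to whether two pairs share two, one or no indices gives

$$\mathbb EM_j^2\le\big(\tfrac12+1+\tfrac14\big)W_j^2.$$

Hence the expectation of $2W_j+M_j$ on the event that $j$ is hit is at most $4W_j\sqrt{\pi_j}$.

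Stage 1 recovers, in expectation, at least a fraction $1-\xi$ of its share of $W$. Adding the two stages and using (9), we obtain

$$\mathbb E\,\alpha^Tx'-\alpha_0\ge\frac{s'}{1+\xi}\big((1-\xi)W-8\xi W\big)\ge(s'-10\xi)W=sW.$$

This is the last part of (8). $\square$

## Appendix C. Proof of Lemma 6

Put $\mu=n^{-b}$. Choose $\eta<1/2$ with $5\eta/\sigma<\varepsilon$, and put $\rho=(1-2\eta)/\tau$. Let $\mathcal R$ be the family of sets $R\subseteq I$ such that $\mu|R|$ is within a factor $1\pm2/\ln n$ of $\tau k$. Then $\ln|\mathcal R|=O(kn^b\ln n)=o(n)$.

*Step 1: two properties of the instance.* Call $j$ *regular* for $R$ if

$$\big|\,\mu|R\cap B_j(u)|-\tau u\,\big|\le\eta\qquad(0\le u\le\rho).$$

For fixed $R$ and $j$, this has probability $1-o(1)$, by Chebyshev's inequality at finitely many values of $u$ and monotonicity. By Lemma 5, w.h.p. every $R\in\mathcal R$ has only $o(n)$ irregular clients.

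Call two clients *close* for $R$ if $|R\cap B_j(\rho)\cap B_{j'}(\rho)|\ge\ln n$. This count is binomial with mean $O(n^b/k)\le n^{-\nu/2}$, so a given pair is close with probability at most $n^{-3}$. Disjoint pairs are independent. Hence a fixed $R$ has $\lceil n/\ln n\rceil$ disjoint close pairs with probability at most $e^{-n}$, and w.h.p. no $R\in\mathcal R$ does.

For each $R$, delete the irregular clients and the members of a maximal family of disjoint close pairs. Call the remaining clients *good* for $R$. All but $o(n)$ clients are good, and no two good clients are close.

*Step 2: replacing $t$ by a set.* Now fix the instance, $A$ and $t$, and put $t_i=0$ on $A$. Form $R$ by including each $i$ independently with probability $t_i/\mu$. By Bernstein's inequality, a fixed set $F$ satisfies

$$\big|\,\mu|R\cap F|-t(F)\,\big|\le t(F)/\ln n+\mu\ln^4n$$

except with probability at most $2e^{-(\ln^3n)/3}$. So some $R$ satisfies this for all of the $O(n^2)$ distinct sets $I$, $B_j(u)$ and $B_j(\rho)\cap B_{j'}(\rho)$. This $R$ belongs to $\mathcal R$. For large $n$, distinct good clients $j,j'$ and $u\le\rho$, we obtain

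$$|t(B_j(u))-\tau u|\le2\eta,\qquad t\big(B_j(\rho)\cap B_{j'}(\rho)\big)\le n^{-b/2}.$$

*Step 3: the scheme and its cost.* Let $a(j)$ be the facility in $A$ nearest to $j$, and put

$$U_i=\{j\text{ good}:d_{ij}\le\min\{\rho,d_j(A)\}\}.$$

Since $\tau\rho+2\eta=1$, Step 2 shows that this is an $n^{-b/2}$-scheme. Take $s=1-\eta$.

No client is served from a distance greater than $d_j(A)$. For a good client and $u<d_j(A)$, the fraction served from a distance greater than $u$ is

$$1-(1-\eta)\,t\big(B_j(\min\{u,\rho\})\big)\le(1-\tau u)^++5\eta.$$

The assignment cost is therefore at most

$$\frac1n\sum_j\int_0^{d_j(A)}\big((1-\tau u)^++5\eta\big)\,du+\frac1n\sum_{j\text{ not good}}d_j(A).$$

We have $\Pr[d_j(A)>u]\le e^{-u|A|/k}$, and there are $e^{o(n)}$ sets $A$. By Lemma 5, w.h.p. and uniformly in $A$, the first term is at most

$$\int_0^\infty e^{-\sigma u}(1-\tau u)^+\,du+5\eta/\sigma+o(1).$$

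For any constant $D$, the second term is at most $o(1)+\frac1n\sum_j(d_j(A)-D)^+$. By Lemma 5 again, this is at most $e^{-\sigma D}/\sigma+o(1)$. Taking $D$ large completes the proof. $\square$

## References

Aardal, K. (1998). Capacitated facility location: separation algorithms and computational experience. *Mathematical Programming, 81*, 149–175.

Ahn, S., Cooper, C., Cornuéjols, G., & Frieze, A. (1988). Probabilistic analysis of a relaxation for the $k$-median problem. *Mathematics of Operations Research, 13*, 1–31.

Alon, N., Bollobás, B., Kim, J. H., & Vu, V. H. (2003). Economical covers with geometric applications. *Proceedings of the London Mathematical Society, 86*, 273–301.

Balas, E. (1979). Disjunctive programming. *Annals of Discrete Mathematics, 5*, 3–51.

Balinski, M. (1965). Integer programming: methods, uses, computation. *Management Science, 12*, 253–313.

Basu, A., Conforti, M., Di Summa, M., & Jiang, H. (2023). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming, 198*, 787–810.

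Bodur, M., Del Pia, A., Dey, S. S., & Molinaro, M. (2017). Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM, 63*(4), article 34.

Cho, D. C., Johnson, E. L., Padberg, M. W., & Rao, M. R. (1983). On the uncapacitated plant location problem I: valid inequalities and facets. *Mathematics of Operations Research, 8*, 579–589.

Dadush, D., & Tiwari, S. (2020). On the complexity of branching proofs. In *Proceedings of the 35th Computational Complexity Conference*.

Dey, S. S., Dubey, Y., & Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming, 198*, 539–559.

Dey, S. S., & Shah, P. (2022). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters, 50*, 430–433.

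Galli, L., & Letchford, A. N. (2021). A separation algorithm for the simple plant location problem. *Operations Research Letters, 49*, 610–615.

Galli, L., Letchford, A. N., & Miller, S. J. (2018). New valid inequalities and facets for the simple plant location problem. *European Journal of Operational Research, 269*, 824–833.

Ghosh, D. (2003). Neighborhood search heuristics for the uncapacitated facility location problem. *European Journal of Operational Research, 150*, 150–162.

Gläser, M., & Pfetsch, M. E. (2024). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Annals of Mathematical Statistics, 20*, 572–579.

Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures and Algorithms, 8*, 149–157.

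Koiran, P., & Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. *IEEE Transactions on Information Theory, 60*, 4999–5006.

Rödl, V. (1985). On a packing and covering problem. *European Journal of Combinatorics, 6*, 69–78.
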